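# A note on the choice of normalization in the blind deconvolution of multiple sparse signals

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The blind deconvolution of $N$ sparse signals of length $L$ becomes a linear program once the filter is replaced by its inverse and the zero solution is excluded by a constraint $\langle w,\cdot\rangle=1$. Cosse 2017 [1] treats the weight $w$ as arbitrary. This note asks which weights work, and which one is best. For Bernoulli–Gaussian inputs, we show that one explicit number decides between exact recovery and failure. This holds for every weight and every invertible filter, as soon as $N$ exceeds a power of $\log L$. Two sharp thresholds on the expected number $T$ of spikes per input follow. A Gaussian weight works up to $T=2\log L$. Fixing one entry of one input works up to $T=\sqrt{L\log L}$, for every invertible filter. When the phase of the filter is unknown, no weight chosen before seeing the data improves on this second threshold, not even in the constant. The proof combines a golfing construction of the dual certificate with a decoupling argument based on the Littlewood–Offord inequality.

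**Keywords:** Blind deconvolution, $\ell_1$-minimization, Phase transition, Dual certificate, Normalization.

## 1. INTRODUCTION

We observe the circular convolutions
$$y_n=h*x_n,\qquad n=1,\dots,N,\tag{1}$$
of an unknown filter $h\in\mathbb R^L$ with unknown sparse inputs $x_n\in\mathbb R^L$. Indices are taken modulo $L$, and $e_j$ denotes the $j$-th coordinate vector. The filter is assumed to have an inverse $d$, so that $d*h=e_0$. Following Gribonval et al. 2012 [2], Bilen et al. 2014 [3] and Ling et al. 2016 [4], Cosse 2017 [1] studies the program below, which we write in the time domain with real weights:
$$\begin{aligned}\text{minimize}\quad&\sum_{n=1}^N\|z_n\|_1\\ \text{subject to}\quad&g*y_n=z_n,\quad n=1,\dots,N,\\ &\langle w_0,g\rangle+\sum_{n=1}^N\langle w_n,z_n\rangle=1.\end{aligned}\tag{2}$$
We say that (2) *succeeds* if it has a unique minimizer, equal to $(d,x_1,\dots,x_N)$ up to a common shift and scale.

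When the inputs lie in known subspaces, as in [4], the last constraint only selects a point on a line. Theorem 1.1 of [1] likewise asks only that $w=(w_0,\dots,w_N)$ not be orthogonal to the solution. For (2), this is not enough. Take $w_0$ to be a nonzero constant vector and the other weights zero. The cost of the constant feasible filter $g$, divided by that of any shift of the solution, is
$$\sum_n\Big|\sum_tx_n[t]\Big|\Big/\sum_n\|x_n\|_1 .$$
The program therefore fails as soon as one input has entries of both signs. This raises two questions. Does a typical weight work? And how far can the best weight go?

Earlier results concern particular weights or the limit of infinitely many samples. Wang et al. 2016 [5] fix one entry of $g$. They obtain recovery from $N\gtrsim L\log^4L$ inputs with $O(\sqrt L)$ spikes each, when one entry of $d$ dominates. For unstructured square dictionaries, Spielman et al. 2012 [6] fix one entry of the sparse factor. Their program works with $c\sqrt L$ nonzeros per column and fails with $C\sqrt{L\log L}$.

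The closest work is Sun et al. 2021 [7]. For a weight acting on the filter alone, they characterize the phase transition of the expected objective. They also give accuracy guarantees for one input observed on a long finite window. The quantity $\rho$ below expresses their population criterion, through a norm already used by Wu et al. 2015 [8] in dictionary learning.

Nonconvex methods avoid the linear constraint and tolerate a constant density of spikes. Their guarantees require about $L^9$, $L^5$ and $L^{4.5}$ inputs (Li et al. 2018 [9], Qu et al. 2019 [10], Shi et al. 2019 [11]) and depend on the conditioning of $h$.

We briefly describe two settings in which a weight has to be chosen.

### 1.1 Calibration with approximately known gains

In [2, 3], the sum of the inverse gains is fixed. In (2), this corresponds to $w_0=e_0$ and $w_1=\dots=w_N=0$. The constraint encodes the belief that the device is roughly calibrated. Corollary 1.4 quantifies how accurate this belief has to be.

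### 1.2 Seismic imaging with a source of unknown phase

The amplitude spectrum of a seismic source can be estimated from the power spectra of the traces, but its phase cannot. Theorem 1.3 identifies an optimal fixed weight in this situation. It also shows that knowing the amplitude spectrum does not help in choosing one.

### 1.3 Main Result

Throughout, the entries of the inputs are independent. Each is standard Gaussian with probability $\theta$ and zero otherwise. We write $T_n$ for the support of $x_n$ and $T=\theta L$. We assume $L\ge8$ and $1/L\le\theta\le\theta_0$ for a fixed $\theta_0<1$. The constants $C,c>0$ depend only on $\theta_0$ and may change from line to line.

Define the *anchor* $a\in\mathbb R^L$ by testing the weight against each shift of the solution,
$$a[j]=\langle w_0,e_j*d\rangle+\sum_{n=1}^N\langle w_n,e_j*x_n\rangle.\tag{3}$$
Let $S$ be a random set containing each index independently with probability $\theta$. We use the norm $\nu$ and its dual $\nu^*$,
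$$\nu(u)=\theta^{-1}\,\mathbb E\|u_S\|_2,\qquad \nu^*(r)=\max_{\nu(u)\le1}\langle r,u\rangle .$$
Let $Q_j$ be the map that sets the $j$-th entry to zero, and let $j(a)$ be the first index maximizing $|a[j]|$. Put
$$\rho(a)=\frac{\nu^*(Q_{j(a)}a)}{(1-\theta)\|a\|_\infty},\qquad\rho(0)=\infty .$$

**Theorem 1.1 (Every weight).** *Let $0<\varepsilon<1/2$ and $N\ge(\varepsilon^{-1}\log L)^C$. For every invertible $h$ and every $w$, with probability at least $1-\varepsilon$,*
$$\rho(a)\le1-\varepsilon\ \Longrightarrow\ (2)\text{ succeeds},\qquad \rho(a)\ge1+\varepsilon\ \Longrightarrow\ (2)\text{ fails}.$$
*If $w_2=\dots=w_N=0$, the first implication only requires $N\ge C\varepsilon^{-2}\log^5(L/\varepsilon)$.*

In the next three statements, $L\to\infty$, $N\ge\log^CL$, and $\delta\in(0,1)$ is fixed. There is no upper bound on $N$.

**Theorem 1.2 (Generic weights).** *Let $w$ be independent of the inputs, with independent centered Gaussian entries. Let the variance be $\sigma_0^2$ on $w_0$ and $\sigma_1^2$ on $w_1,\dots,w_N$, not both zero. Assume that $\sigma_0=0$ or that $\max|\hat h|/\min|\hat h|$ stays bounded. Then the probability of success tends to $1$ if $T\le(2-\delta)\log L$, and to $0$ if $T\ge(2+\delta)\log L$.*

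**Theorem 1.3 (Optimal weights).**

*(a) Suppose that $T\to\infty$ and $T\le(1-\delta)\sqrt{L\log L}$. With the normalization $z_1[0]=1$, the probability of success tends to $1$, uniformly over all invertible filters.*

*(b) Suppose that $T\ge(1+\delta)\sqrt{L\log L}$. Let $h$ be obtained from any invertible filter by multiplying each conjugate pair of Fourier coefficients by an independent random sign. Then the probability of success tends to $0$, uniformly over all weights $w$. If $w_0=0$, the random signs are not needed.*

By uniformity, part (b) also covers randomized weights. A weight that carries information on the filter, on the other hand, can reach a constant density of spikes.

**Corollary 1.4 (Informed weights).** *Let $\theta$ be fixed and $w_1=\dots=w_N=0$. Suppose that the second largest entry of $|a|$ is $o(\|a\|_\infty)$, and that the angle between $a$ and the nearest coordinate axis tends to $\varphi<\pi/2$. Then the probability of success tends to $1$ if $\tan\varphi<(1-\theta)/\sqrt\theta$, and to $0$ if $\tan\varphi>(1-\theta)/\sqrt\theta$.*

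### 1.4 Why it works

The best shift of the solution has two kinds of competitors. To beat the other shifts, it needs the anchor to have a single largest entry. To beat dense filters, it needs $\theta\|a\|_2^2\lesssim\|a\|_\infty^2$. For a Gaussian anchor with $m$ nonzero entries, the second condition becomes $\theta m<2\log m$. A generic weight gives $m=L$, and fixing one entry of one input gives $m\approx T$.

Few inputs are needed because each one supplies $L$ equations, and the resulting operator is bounded by a logarithmic factor in the norm $\nu$. This lets us build the certificate by the golfing scheme of Gross 2011 [12] without losing the sharp constant.

The remaining difficulty is that the anchor depends on the inputs. We handle it by flipping the signs of blocks of inputs, in the spirit of Peres 2004 [13]. For the converse we add a stability argument of the type introduced by Bousquet et al. 2002 [14].

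## 2. PROOF OF THEOREM 1.1

Let $X_n$ be the circulant matrix with $X_nu=u*x_n$, and let $\mu=\sqrt{2/\pi}$. For a set $G$ of inputs, put
$$f_G(u)=\frac1{\mu T|G|}\sum_{n\in G}\|X_nu\|_1,\qquad F^j_G(u)=\frac1{\mu T|G|}\sum_{n\in G}\big\|(X_nu)_{(T_n+j)^c}\big\|_1 .$$
We omit $G$ when it contains all the inputs. The substitution $u=g*h$ turns (2) into
$$\text{minimize } f(u)\quad\text{subject to}\quad\langle a,u\rangle=1.\tag{4}$$
Success means that the unique minimizer is a multiple of some $e_j$. Here $a=b+\sum_nX_n^\top w_n$, where $b[j]=\langle w_0,e_j*d\rangle$.

Conditioning on the supports gives $\mathbb Ef_G=\nu$. If $u[j]=0$, then $(X_nu)[t]$ is independent of $x_n[t-j]$, so
$$\mathbb EF_G^j(u)=(1-\theta)\nu(u).\tag{5}$$

The proof uses four statements, in which $\eta\in(0,c)$ is a small parameter. The first describes the norms. Note that $\nu$ and $\nu^*$ are invariant under sign changes, so neither increases when entries are set to zero.

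**Lemma 2.1 (The population norm).**

1. $\|u\|_2\le\nu(u)\le\min\{\|u\|_1,\theta^{-1/2}\|u\|_2\}$.
2. $\max\{\|r\|_\infty,\sqrt\theta\|r\|_2\}\le\nu^*(r)\le(\|r\|_\infty^2+\theta\|r\|_2^2)^{1/2}$.
3. *If $\theta|I|<1$, then* $\nu^*(r)\le(1-\theta|I|)^{-1}\max\{\|r\|_\infty,\nu^*(r_{I^c})\}$.
4. *If $u[j]=0$, then* $\nu(\pm e_j+u)\le1+(1-\theta)\nu(u)+\nu(u)^2/2$.

**Proposition 1 (Dual certificate).** *Fix $j$ and a vector $r$ with $r[j]=0$. Let $p\ge\log(L/\eta)$ and $|G|\ge C\eta^{-2}p^5$. With probability at least $1-e^{-p}$, every $u\neq0$ with $u[j]=0$ satisfies $F_G^j(u)>0$ and*
$$(1-\theta)|\langle r,u\rangle|\le(1+\eta)\,\nu^*(r)\,F_G^j(u).$$

By conditioning, this also applies to a random $r$ that is independent of the inputs in $G$.

**Proposition 2 (Optimality).** *Let $N\ge C\eta^{-2}\log^5(L/\eta)$. With probability at least $1-C\eta$, we have $|f(e_0)-1|\le\eta$, and (4) succeeds for every $a$ admitting an index $j$ with $a[j]\ne0$ and*
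$$|\langle a,u\rangle|\le(1-C\eta)\,|a[j]|\,F^j(u)\qquad\text{whenever }u[j]=0.\tag{6}$$

These propositions already give the last sentence of Theorem 1.1. Indeed, condition on $x_1$ and apply Proposition 1 with $j=j(a)$, $r=Q_ja$, $G=\{2,\dots,N\}$ and $\eta=c\varepsilon$. If $\rho(a)\le1-\varepsilon$, this yields (6).

For general weights, let $R=\lceil\eta^{-4}\rceil$ and $B=2\lceil R/\eta^2\rceil$. Split the inputs into blocks $G_1,\dots,G_B$ whose sizes differ by at most one, and put
$$a_\beta=\sum_{n\in G_\beta}X_n^\top w_n,\qquad \tau=\max_{\nu(u)\le1}\Big(R\text{-th largest of }|\langle a_1,u\rangle|,\dots,|\langle a_B,u\rangle|\Big).$$
Let $U$ be a measurable map from $\mathbb R^L$ to the unit ball of $\nu$. We call a block $\beta$ *quiet for $U$* if
$$|\langle a_\beta,U(a)\rangle|\le\tau\quad\text{and}\quad|\langle a_\beta,U(a-2a_\beta)\rangle|\le\tau .$$

**Lemma 2.2 (Quiet blocks).** *For each such $U$, with probability at least $1-C\eta$, we have $\tau\le\eta\,\nu^*(a)$ and all but $2\eta B$ blocks are quiet.*

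We now prove these four statements, and then the two implications of the theorem. Whenever a maximizer or a certificate is not unique, we take the one of least $\ell_2$ or $L^2$ norm, which makes the choice measurable.

### 2.1 Proof of Lemma 2.1

For part 1, use $\|u_S\|_2^2/\|u\|_2\le\|u_S\|_2\le\|u_S\|_1$ and $\mathbb E\|u_S\|_2^2=\theta\|u\|_2^2$. The lower bound in part 2 follows by duality.

For the upper bound in part 2, we may assume $r,u\ge0$. Apply Cauchy–Schwarz, and then Jensen's inequality conditionally on $i\in S$:
$$\mathbb E\|u_S\|_2\ge\sum_{i:\,r[i]>0}u[i]\,r[i]\ \mathbb E\frac{\mathbf 1_{i\in S}}{\|r_S\|_2}\ge\frac{\theta\langle r,u\rangle}{(\|r\|_\infty^2+\theta\|r\|_2^2)^{1/2}} .$$

For part 3, restrict the expectation to the disjoint events $S\cap I=\emptyset$ and $S\cap I=\{i\}$, $i\in I$. This gives
$$\nu(u)\ge(1-\theta|I|)\big(\|u_I\|_1+\nu(u_{I^c})\big),$$
and the claim follows by duality.

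For part 4, conditioning on whether $j\in S$ gives
$$\nu(\pm e_j+u)=\mathbb E(1+\|u_S\|_2^2)^{1/2}+(1-\theta)\nu(u).$$
By part 1, the first term is at most $1+\nu(u)^2/2$. □

### 2.2 Proof of Proposition 1

We will use a standard consequence of symmetrization and the Kahane–Khintchine inequality [15]. For i.i.d. centered vectors $Z_n$ in a Euclidean space and $p\ge2$,
$$\Big\|\sum_{n=1}^mZ_n\Big\|_{L^p}\le C\sqrt{pm}\,\|Z_1\|_{L^p}.\tag{7}$$

**Lemma 2.3 (Averaging).** *Let $p\ge\log L$ and $|G|=m$. Let $v:\mathbb R^L\to[-1,1]^L$ be measurable, and put $Y_n=X_n^\top v(x_n)/(\mu T)$. Each of the following holds with probability at least $1-e^{-p}$:*
$$f_G(u)\le Cp\,\nu(u)\ \text{ for all }u,\qquad\qquad \nu^*\Big(\frac1m\sum_{n\in G}(Y_n-\mathbb EY_n)\Big)\le\frac{Cp^{3/2}}{\sqrt m}.$$

*Proof.* The binomial variable $|T_n|$ has $L^p$ norm at most $C(T+p)\le CpT$. Given $T_n$, the $L^p$ norm of $\|x_n\|_1$ is at most $C(|T_n|+p)$. That of each unnormalized Fourier coefficient $\hat x_n[k]$ is at most $C\sqrt{p|T_n|}$. Taking a maximum over $L$ variables costs a factor $L^{1/p}\le e$. Since $\|X_n\|=\max_k|\hat x_n[k]|$, we get
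$$\big\|\,\|x_n\|_1\big\|_{L^p}\le CpT,\qquad\big\|\,\|X_n\|\,\big\|_{L^p}\le Cp\sqrt T.\tag{8}$$
Every $v\in[-1,1]^L$ satisfies
$$\|X_n^\top v\|_\infty\le\|x_n\|_1,\qquad\sqrt\theta\,\|X_n^\top v\|_2\le\sqrt T\,\|X_n\|.\tag{9}$$
By Lemma 2.1(2) and duality, $\|X_nu\|_1\le(\|x_n\|_1+\sqrt T\|X_n\|)\,\nu(u)$. The first claim follows from (8) and Markov's inequality for the $p$-th moment.

For the second claim, apply (7) to each coordinate of $Y_n-\mathbb EY_n$, and to the vector $\sqrt\theta(Y_n-\mathbb EY_n)$. By (8) and (9), all of these have $L^p$ norm at most $Cp$. Conclude with Lemma 2.1(2) and Markov's inequality. □

We turn to the proposition. By shifting, we may assume $j=0$.

By (5), the map $u\mapsto(X_1u)_{T_1^c}/(\mu T)$ embeds $\{u:u[0]=0\}$, with the norm $(1-\theta)\nu$, isometrically in an $L^1$ space. Extend the functional $\langle r,\cdot\rangle$ by the Hahn–Banach theorem. This gives a function $v_r$, with $v_r(x)$ vanishing on the support of $x$, such that
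$$\|v_r(x)\|_\infty\le\frac{\nu^*(r)}{1-\theta},\qquad\frac1{\mu T}\,\mathbb E\,Q_0X_1^\top v_r(x_1)=r.\tag{10}$$

Let $m=|G|$, and set
$$K=\Big\lceil\log_2\frac{8L}{\eta(1-\theta)}\Big\rceil\le Cp,\qquad m'=\Big\lfloor\frac{\eta m}{4K}\Big\rfloor .$$
Split $G$ into batches $H_1,\dots,H_K$ of size $m'$ and one batch $H_0$ of size at least $(1-\eta/4)m$. Starting from $r_0=r$, define
$$r_{\ell+1}=r_\ell-\frac1{\mu T|H_\ell|}\sum_{n\in H_\ell}Q_0X_n^\top v_{r_\ell}(x_n),\qquad \ell=0,\dots,K .$$
The vector $r_\ell$ is independent of the batch $H_\ell$. We may therefore apply Lemma 2.3 at each step, with a large multiple of $p$ in place of $p$. Since $m\ge C\eta^{-2}p^5$, with probability at least $1-e^{-p}/L$ we obtain
$$\nu^*(r_1)\le\frac{m'}m\,\nu^*(r),\qquad\nu^*(r_{\ell+1})\le\tfrac12\nu^*(r_\ell)\quad(1\le \ell\le K).$$

For $u[0]=0$, the properties of $v_{r_\ell}$ give
$$(1-\theta)|\langle r_\ell-r_{\ell+1},u\rangle|\le\nu^*(r_\ell)F^0_{H_\ell}(u).$$
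Summing over $\ell$ and adding the last residual yields
$$(1-\theta)|\langle r,u\rangle|\le\nu^*(r)\Big[(1+\eta/2)F_G^0(u)+2^{-K}\nu(u)\Big].\tag{11}$$

With probability at least $1-e^{-p}$, inequality (11) holds for $r$ and for all the targets $e_i$, $i\ne0$. Summing it over these $e_i$ gives
$$(1-\theta)\nu(u)\le(1-\theta)\|u\|_1\le2LF^0_G(u)+L2^{-K}\nu(u).$$
Hence $\nu(u)\le4LF_G^0(u)/(1-\theta)$. This shows that $F_G^0(u)>0$ for $u\ne0$, and that $2^{-K}\nu(u)\le\eta F^0_G(u)/2$. Substituting into (11) finishes the proof. □

### 2.3 Proof of Proposition 2

Let
$$s=\frac1{\mu TN}\sum_nX_n^\top\operatorname{sign}(x_n).$$
Then $s[0]=f(e_0)$ and $\mathbb Es=e_0$. Split the inputs into two halves, and let $s_1,s_2$ be the corresponding averages. Lemma 2.3 gives $\nu^*(s_i-e_0)\le\eta$, and hence $|f(e_0)-1|\le\eta$.

Next, apply Proposition 1 to $Q_0s_i$, using the inputs of the other half. With probability at least $1-C\eta$, every $u\ne0$ with $u[0]=0$ satisfies
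$$F^0(u)>0,\qquad|\langle s,u\rangle|\le C\eta F^0(u).\tag{12}$$

These events do not involve $a$. Since $f$ is shift invariant and $F^j(e_j*u)=F^0(u)$, we may shift $a$ and assume $j=0$. The feasible points of (4) are the vectors $z/a[0]$ with
$$z=\Big(1-\frac{\langle a,u\rangle}{a[0]}\Big)e_0+u,\qquad u[0]=0 .$$
From $\|X_nz\|_1\ge\langle\operatorname{sign}(x_n),X_nz\rangle+\|(X_nu)_{T_n^c}\|_1$ we get
$$f(z)-f(e_0)\ge F^0(u)-f(e_0)\frac{|\langle a,u\rangle|}{|a[0]|}-|\langle s,u\rangle| .$$
If the constant in (6) is large enough, then (6) and (12) make the right side positive for $u\ne0$. □

### 2.4 Proof of Lemma 2.2

Negating all the inputs of block $\beta$ preserves their law and the value of $\tau$. It replaces $a_\beta$ by $-a_\beta$ and $a$ by $a-2a_\beta$.

By the definition of $\tau$, fewer than $R$ blocks have $|\langle a_\beta,U(a)\rangle|>\tau$. By the symmetry just described, the expected number of blocks with $|\langle a_\beta,U(a-2a_\beta)\rangle|>\tau$ is also less than $R$. Since $R\le\eta^2B$, Markov's inequality gives the claim on quiet blocks.

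To bound $\tau$, we use the Littlewood–Offord inequality of Erdős 1945 [16]. It states that if at least $R$ of the real numbers $c_\beta$ have modulus at least $\tau>0$, then $\sum_\beta\pm c_\beta$, with independent uniform signs, falls in any given open interval of length $2\tau$ with probability at most $C/\sqrt R$.

Fix the inputs and a vector $u$ attaining the maximum that defines $\tau$. We may assume $\tau>0$. Now multiply the blocks by independent random signs. The resulting anchor satisfies $|\langle a,u\rangle|<\tau/\eta$ with probability at most $C/(\eta\sqrt R)\le C\eta$. Since $\nu^*(a)\ge|\langle a,u\rangle|$ and the signs do not change the law of the inputs, the lemma follows. □

### 2.5 Success below the threshold

Take $\eta=c\varepsilon$ and $p=C(B+\log L)$. Divide the blocks into two groups of $B/2$, and write $a_I=\sum_{\beta\in I}a_\beta$. For every $j$, apply Proposition 1 to the following targets:

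* $Q_j(a-a_\beta)$, using the inputs of $G_\beta$, for every $\beta$;
* $Q_ja_I$, using the inputs of the other group, for every subset $I$ of either group.

Each target is independent of the inputs used with it, and there are at most $L(B+2^B)$ applications. They require $N\ge CB\eta^{-2}p^5$, which follows from the hypothesis on $N$.

Apply Lemma 2.2 to two maps. The first is $U_1(a)=e_{j(a)}$. The second, $U_2(a)$, is a vector in the unit ball of $\nu$ that vanishes at $j(a)$ and satisfies $\langle a,U_2(a)\rangle=\nu^*(Q_{j(a)}a)$. All these conclusions, together with Proposition 2, hold with probability at least $1-\varepsilon/2$.

On this event, suppose that $\rho(a)\le1-\varepsilon$. Write $j=j(a)$, $Q=Q_j$ and $A=\|a\|_\infty$. Then $\nu^*(a)\le2A$, so $\tau\le2\eta A$. Let $J$ be the set of blocks that are quiet for both maps. It has size at least $(1-4\eta)B$.

We first show that flipping a block $\beta\in J$ does not move the peak. Suppose that $i=j(a-2a_\beta)$ differs from $j$. Since $|a[i]|\le\nu^*(Qa)\le(1-\varepsilon)A$, quietness for $U_1$ gives
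$$A-2\tau\le|(a-2a_\beta)[j]|\le|(a-2a_\beta)[i]|\le(1-\varepsilon)A+2\tau .$$
This is impossible when $8\eta<\varepsilon$.

Quietness for $U_2$ now gives
$$\nu^*(Q(a-2a_\beta))=\langle a-2a_\beta,U_2(a-2a_\beta)\rangle\le\nu^*(Qa)+2\tau .$$
Taking the half sum and the half difference of $a$ and $a-2a_\beta$, we find
$$\nu^*(Q(a-a_\beta))\le(1-\theta)(1-\varepsilon)A+\tau,\qquad\nu^*(Qa_\beta)\le2A.\tag{13}$$
For $I\subset J$ and $\nu(u)\le1$, fewer than $R$ of the terms $\langle a_\beta,Qu\rangle$, $\beta\in I$, exceed $\tau$ in modulus, and none exceeds $2A$. Therefore
$$\nu^*(Qa_I)\le B\tau+2RA\le4\eta AB.\tag{14}$$

Finally, we use the identity
$$a=\frac1{|J|}\sum_{\beta\in J}(a-a_\beta)+\frac{a_J}{|J|}.$$
The first family of certificates and (13) control the sum. After splitting $J$ between the two groups, the second family and (14) control the last term. For $u[j]=0$, this gives
$$|\langle a,u\rangle|\le(1-\varepsilon+C\eta)\frac A{|J|}\sum_{\beta\in J}F^j_{G_\beta}(u)+C\eta AF^j(u)\le(1-\varepsilon+C\eta)AF^j(u).$$
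The last step uses $|J|\ge(1-4\eta)B$ and $|G_\beta|\ge(1-\eta)N/B$. For $c$ small enough this implies (6), so the program succeeds.

### 2.6 Failure above the threshold

The program is infeasible when $a=0$, so we consider $a\neq0$. Put $A=\|a\|_\infty$, $\alpha=(1-\theta)\varepsilon$ and $\gamma=\alpha^2/40$. We first claim that
$$\rho(a)\ge1+\varepsilon\quad\Longrightarrow\quad\nu^*(a)\ge(1+10\gamma)A.\tag{15}$$
Let $j=j(a)$. Choose $v$ with $v[j]=0$, $\nu(v)=\alpha$ and $\langle a,v\rangle=\alpha\nu^*(Q_ja)$, and set $u=\operatorname{sign}(a[j])e_j+v$. Then
$$\langle a,u\rangle/A\ge1+(1-\theta)\alpha+\alpha^2,\qquad\nu(u)\le1+(1-\theta)\alpha+\alpha^2/2\le2,$$
where the second bound is Lemma 2.1(4). This proves (15).

We need a competitor that barely depends on any one block. To obtain it, we replace $\nu$ by a uniformly convex norm. Let $q=1+\gamma/\log L$ and
$$\nu_q(u)=\big(\theta^{-1}\mathbb E\|u_S\|_2^q\big)^{1/q}.$$
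Jensen's inequality, $\theta\ge1/L$ and $\|u_S\|_2\le\nu(u)$ show that $e^{-\gamma}\nu\le\nu_q\le\nu$. Moreover, $\nu_q(u)$ is a constant multiple of the $L^q$ norm of $\langle u,x_1\rangle$. The convexity inequality for $L^q$, $1<q\le2$ (see Ball et al. 1994 [17]), therefore reads
$$\nu_q\Big(\frac{u+u'}2\Big)^2+(q-1)\,\nu_q\Big(\frac{u-u'}2\Big)^2\le\frac{\nu_q(u)^2+\nu_q(u')^2}2.\tag{16}$$

Let $U(r)$ maximize $\langle r,\cdot\rangle$ on the unit ball of $\nu_q$. Apply Lemma 2.2 to $U/2$ with $\eta=(c\varepsilon/\log L)^8$, and write
$$u=U(a),\qquad u_\beta=U(a-a_\beta),\qquad u'_\beta=U(a-2a_\beta).$$
Adding the optimality inequalities for $u_\beta$ and $u_\beta'$ gives $\langle a_\beta,u_\beta\rangle\ge\langle a_\beta,u'_\beta\rangle$. Also, $\langle a,u\rangle\ge\nu^*(a)$. For a quiet block, the optimality of $u_\beta$ then yields
$$\langle a,u-u_\beta\rangle\le\langle a_\beta,u-u_\beta\rangle\le\langle a_\beta,u-u'_\beta\rangle\le4\tau\le4\eta\langle a,u\rangle .$$
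It follows that $\nu_q((u+u_\beta)/2)\ge1-2\eta$. By (16),
$$\nu(u-u_\beta)\le8\sqrt{\eta\log L/\gamma}.\tag{17}$$

The vector $u_\beta$ is independent of the inputs in $G_\beta$. Apply Lemma 2.3 to each block, with $p=\log(LB/\eta)$ and $v(x)=\operatorname{sign}(u_\beta*x)$. The hypothesis on $N$ ensures that $N\ge CB\eta^{-2}p^3$. So, with probability at least $1-C\eta$, every block satisfies
$$f_{G_\beta}\le Cp\,\nu,\qquad f_{G_\beta}(u_\beta)\le(1+\eta)\nu(u_\beta)\le(1+\eta)e^\gamma .$$
We use (17) on the quiet blocks and only the first bound on the others. For $c$ small enough,
$$f(u)\le(1+\eta)e^\gamma+Cp\sqrt{\eta\log L/\gamma}+Cp\eta\le1+3\gamma .$$

If $\rho(a)\ge1+\varepsilon$, then by (15) the feasible point $u/\langle a,u\rangle$ has cost at most
$$\frac{1+3\gamma}{(1+10\gamma)A}<\frac{1-\eta}A .$$
By Proposition 2, every feasible multiple of a coordinate vector costs at least $f(e_0)/A\ge(1-\eta)/A$. The program therefore fails. The events used have probability at least $1-\varepsilon/2$, which completes the proof of Theorem 1.1. □

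## 3. PROOFS OF THEOREMS 1.2 AND 1.3

We apply Theorem 1.1 with $\varepsilon=\log^{-2}L$, conditionally on $w$ and $h$ when these are random. It remains to estimate $\rho(a)$.

Corollary 1.4 is immediate, because Lemma 2.1(2) gives $\rho(a)\to\sqrt\theta\tan\varphi/(1-\theta)$. The same lemma shows that every nonzero anchor satisfies
$$\rho(a)^2\ge\theta\|a\|_2^2/\|a\|_\infty^2-\theta.\tag{18}$$
In this section, estimates on random quantities hold with probability tending to one.

**Lemma 3.1 (Gaussian anchors).** *Let $a$ be a centered Gaussian vector supported on $m\to\infty$ coordinates. On these coordinates, assume that it has unit variances and a covariance with spectrum in $[1/\kappa,\kappa]$, for a fixed $\kappa$.*

1. *If $\theta m\ge(2+\delta)\log m$, then $\rho(a)\ge1+\log^{-2}L$.*
2. *If $\theta m\le(2-\delta)\log m$ and $\theta\le L^{-1/3}$, then $\rho(a)\le1-\log^{-2}L$.*

*Proof.* Chebyshev's inequality gives $\|a\|_2^2=(1+o(1))m$.

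We also have $\|a\|_\infty^2=(2+o(1))\log m$. The upper bound is a union bound. For the lower bound, fix $\zeta>0$. Each coordinate has correlation above $\zeta$ with at most $\kappa^2/\zeta^2$ others. We can thus select a fixed proportion of the coordinates with pairwise correlations at most $\zeta$. Slepian's comparison [15] with an equicorrelated vector gives $\|a\|_\infty^2\ge(2-2\zeta-o(1))\log m$.

Part 1 follows, since $\rho(a)^2\ge\theta(\|a\|_2^2-\|a\|_\infty^2)/\|a\|_\infty^2\ge1+\delta/2-o(1)$.

For part 2, we first bound the gap between the two largest entries of $|a|$. Write $a=\kappa^{-1/2}\xi+a'$, where $\xi$ is standard Gaussian and independent of $a'$. Consider the $2m$ disjoint events
$$E_{i,\pm}=\Big\{\pm a[i]>\max_{i'\ne i}|a[i']|\Big\}.$$
Given everything except $\xi[i]$, the event $E_{i,\pm}$ has the form $\{\pm\xi[i]>z\}$. On this event, a gap of at most $1/\log L$ means that $\pm\xi[i]\le z+\sqrt\kappa/\log L$.

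Since $\|\xi\|_\infty\le2\sqrt{\log L}$, we need only consider $z\le2\sqrt{\log L}$. The Gaussian density at $y$ is at most $1+\max(y,0)$ times the tail probability beyond $y$. A small gap therefore has conditional probability $O(\log^{-1/2}L)$ given $E_{i,\pm}$. Summing over the disjoint events shows that the gap exceeds $1/\log L$, and so
$$\|Q_{j(a)}a\|_\infty\le\big(1-\tfrac12\log^{-3/2}L\big)\|a\|_\infty.\tag{19}$$

Now let $I=\{i:a[i]^2>(\delta/2)\log m\}$. By Markov's inequality, $|I|\le m^{1-\delta/8}$. Hence
$$\theta|I|\le\theta^{\delta/8}(\theta m)^{1-\delta/8}\le2L^{-\delta/24}\log L .$$
Lemma 2.1(2) gives $\nu^*(a_{I^c})^2\le(2-\delta/2+o(1))\log m$. Combining this with (19) and Lemma 2.1(3), we obtain
$$\rho(a)\le\frac{1-\frac12\log^{-3/2}L}{(1-\theta)(1-\theta|I|)}\le1-\log^{-2}L .\qquad\square$$

### 3.1 Proof of Theorem 1.2

Given the inputs, $a$ is a centered Gaussian vector. Its covariance is circulant, with eigenvalues
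$$\sigma_0^2|\hat h[k]|^{-2}+\sigma_1^2\sum_n|\hat x_n[k]|^2 .$$
Each $|\hat x_n[k]|^2$ has mean $T$ and, by (8), $L^p$ norm at most $Cp^2T$. By (7) with $p=2\log L$ and a union bound, all the sums over $n$ lie in $[NT/2,2NT]$. The covariance therefore has a bounded condition number. Since $\rho$ is scale invariant, Lemma 3.1 applies with $m=L$ and $\theta m=T$. □

### 3.2 Proof of Theorem 1.3

For part (a), the anchor is $a[j]=x_1[-j]$, whatever the filter. Given $T_1$, it is standard Gaussian on $m=(1+o(1))T$ coordinates. Since $T^2/\log T$ is increasing for $T\ge2$,
$$\frac{\theta m}{\log m}=(1+o(1))\frac{T^2}{L\log T}\le2(1-\delta)^2+o(1),$$
which is eventually below $2-\delta$. Lemma 3.1 concludes the proof of (a).

For part (b), we may assume $w\neq0$. The random signs multiply the Fourier coefficients of $b$, so they leave $\|b\|_2$ unchanged. Rescale $w$ so that
$$\|b\|_2^2/T+\sum_{n\ge1}\|w_n\|_2^2=1 .$$
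Each $b[j]$ is a Rademacher sum whose squared coefficients add up to at most $2\|b\|_2^2/L\le2\theta$. Hoeffding's inequality and a union bound give
$$\|b\|_\infty\le3\sqrt{\theta\log L}.\tag{20}$$
This is the only use of the signs, and it is trivial when $w_0=0$. Fix $b$ satisfying (20), and put
$$M=\max\Big\{\log^{-1/4}L,\ \max_{n\ge1}\|w_n\|_\infty\Big\}\le1 .$$
We bound the energy of the anchor from below and its peak from above, both in terms of $M$. All the estimates are uniform in $w$.

*The energy.* We claim that
$$\|a\|_2^2\ge(1-o(1))M^2T.\tag{21}$$

Suppose first that $M=\log^{-1/4}L$. Given the supports, $a$ is a Gaussian vector with second moment
$$V=\|b\|_2^2+\sum_n|T_n|\,\|w_n\|_2^2 .$$
By Chebyshev's inequality, $V=(1+o(1))T$. Diagonalizing the covariance shows that any Gaussian vector with second moment $V$, centered or not, satisfies
$$\mathbb Ee^{-\lambda\|a\|_2^2}\le(1+2\lambda V)^{-1/2}\qquad(\lambda>0).$$
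Taking $\lambda=1/(M^2V)$ gives $\mathbb P(\|a\|_2^2\le M^2V)\le2M\to0$, as required.

Otherwise, $M=|w_{n_0}[t_0]|$ for some $n_0\ge1$ and $t_0$. Let $r[j]=x_{n_0}[t_0-j]$. Then $\langle a,r\rangle=w_{n_0}[t_0]\,\|r\|_2^2+E$, where
$$E=\langle b,r\rangle+\sum_{(n,t)\ne(n_0,t_0)}w_n[t]\sum_jx_n[t-j]\,x_{n_0}[t_0-j].$$
Each quadratic monomial involves two distinct entries and occurs at most twice. Distinct monomials are orthogonal. Hence
$$\mathbb EE^2\le\theta\|b\|_2^2+2\theta^2L\sum_{n\ge1}\|w_n\|_2^2\le2T,$$
so $E=o(MT)$. Since $\|r\|_2^2=(1+o(1))T$, the Cauchy–Schwarz inequality gives (21).

*The peak.* The variable $Z=a[j]-b[j]=\sum_{n,t}w_n[t]x_n[t-j]$ is a sum of independent terms. We have
$$\log\mathbb Ee^{\lambda Z}=\sum_{n,t}\psi(w_n[t]^2),\qquad\psi(y)=\log\big(1-\theta+\theta e^{\lambda^2y/2}\big).$$
The function $\psi$ is convex and increasing, with $\psi(0)=0$. The sum is therefore at most $\psi(M^2)/M^2$.

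Suppose that $T\le\sqrt L\log L$, and take
$$\lambda=\sqrt{2\log(1/\theta)}/M\ge(1-o(1))\sqrt{\log L}/M .$$
Then $\psi(M^2)\le\log2$, so $\mathbb Ee^{\pm\lambda Z}\le2^{\sqrt{\log L}}$. Consequently,
$$\mathbb P\big(|Z|\ge(1+\delta/4)M\sqrt{\log L}\big)\le L^{-1-\delta/4+o(1)} .$$
A union bound over $j$ and (20) give $\|a\|_\infty\le(1+\delta/3)M\sqrt{\log L}$. By (18) and (21),
$$\rho(a)^2\ge\frac{(1-o(1))\,T^2}{(1+\delta/3)^2L\log L}-o(1)\ge\Big(\frac{1+\delta}{1+\delta/3}\Big)^2-o(1).$$

Suppose finally that $T>\sqrt L\log L$. The bound $\mathbb Ee^{\lambda Z}\le e^{\lambda^2/2}$ and (20) give $\|a\|_\infty\le C\sqrt{\log L}$. By (21), $\theta\|a\|_2^2\ge(1-o(1))\log^{3/2}L$, so $\rho(a)\to\infty$.

In both cases, Theorem 1.1 shows that the program fails. □

## 4. CONCLUSION

The weight in (2) determines how many spikes the program can resolve. The limit is $2\log L$ for a Gaussian weight and $\sqrt{L\log L}$ for the best weight chosen without knowledge of the phase. It is a constant fraction of $L$ under the prior information of Corollary 1.4. Each limit is reached with polylogarithmically many inputs, and further inputs do not raise it.

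The exponent $C$ in the general form of Theorem 1.1 is large and has not been optimized, and the proof does not locate the thresholds for bounded $N$. The threshold values also rely on the amplitudes being Gaussian. Finally, Theorem 1.3(b) concerns weights chosen independently of the observations. It shows that, for a filter of unknown phase, a single program of the form (2) can pass $\sqrt{L\log L}$ spikes only if its weight depends on the data.
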